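# From Guesses to Interventions: Can Adaptive Causal Discovery Be Within a Constant of Bayes-Optimal on Every Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a causal DAG only up to Markov equivalence, and interventions must orient the remaining edges. Given a prior, the expected number of single-vertex interventions can be brought within a factor 2 of the optimum on trees. On general $n$-vertex graphs, the best efficient guarantee has been a factor $O(\log n)$.

We give a policy, *Top-Cycle Search*, that achieves a factor 6 on every graph and for every modular prior. It runs in polynomial time for the uniform prior, among others. As in the Guess2Graph framework, beliefs about edges only schedule the tests, so the output is correct even when the beliefs are wrong. Wrong beliefs cost an additive term: with an arbitrary prior $\mu$, the policy uses at most $2\nu(G^*)+\log_2(1/\mu(G^*))$ interventions, where $\nu(G^*)$ is the number needed merely to verify the true DAG $G^*$.

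## 1 Introduction

Under standard assumptions, observational data identify the Markov equivalence class of a causal DAG (Andersson et al., 1997). Singling out one member requires experiments. Since experiments are expensive, Bayesian methods choose each one using a prior and the outcomes seen so far (Murphy, 2001; Tong and Koller, 2001). The natural benchmark is the *Bayes-optimal* policy, which minimizes the expected number of interventions. It is defined by a dynamic program over a class that can contain $n!$ DAGs.

Greenewald et al. (2019) showed that the popular information-greedy rule can be exponentially worse than this benchmark. They also gave a 2-approximation for trees, which left general graphs open. Later work handled general graphs by comparing against the *verification number* $\nu$, the cost of checking a DAG that is already known. This gives a factor $O(\log n)$ (Choo et al., 2022). That comparison cannot give more: on a path, $\nu=1$ while every policy needs about $\log_2 n$ interventions. To our knowledge, no polynomial-time policy with ratio $o(\log n)$ to the Bayes optimum was known, even for the uniform prior.

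Priors also come from experts who make mistakes. For observational discovery, Hiremath et al. (2025) proposed letting an expert's edge-by-edge guesses determine the order of tests while the tests alone determine the output. Our policy for experiment design has a similar property: *beliefs about single edges select the next intervention, and only interventions orient edges.*

This raises two questions. *Are beliefs about single edges enough to compete with a policy that plans optimally over the whole class?* And *what is lost when those beliefs are wrong?*

**Contributions**

- **A constant factor on every graph.** Top-Cycle Search is within a factor 6 of Bayes-optimal for every modular prior (Thm. 5.2). These include the uniform prior, all priors on a tree, and the posterior given independent noisy edge guesses. On trees, the same bound gives the known factor 2.
- **Additive cost of bad advice.** For every prior $\mu$ and every DAG, the cost is at most $2\nu(G^*)+\log_2(1/\mu(G^*))$ (Thm. 5.1). This yields the intervention bounds of Choo et al. (2022, 2023) as special cases. The constant-factor guarantee degrades with the KL divergence from the true prior to the advice.
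- **A structural theorem.** Under any distribution on an equivalence class, the strong components of the edge-wise majority digraph are cliques (Lemma 4.3). Choosing an intervention therefore reduces to a zero-sum game on one clique.

## 2 Related Work

**Adaptive Intervention Design.** He and Geng (2008) proposed greedy selection rules. Greenewald et al. (2019) intervene at a weighted centroid of a tree; Berendsohn et al. (2023) analyze the same rule for search trees. Squires et al. (2020) extend central-node search to clique trees and obtain a logarithmic ratio to $\nu$ on a subclass of graphs. Choo et al. (2022) characterize $\nu$ through covered edges and obtain $O(\nu\log n)$ on all graphs. The constant factor of Ghassami et al. (2018) concerns a different objective, the number of edges oriented by a fixed non-adaptive budget. Generic decision-tree algorithms take the list of hypotheses as input, and here that list can be exponentially long.

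**Expert-Aided Discovery.** From Hiremath et al. (2025) we take the model of an expert as a binary symmetric channel on edges. They do not study interventions. Choo et al. (2023) take one guessed DAG as advice and use $O(\nu\max\{1,\log\psi\})$ interventions, where $\psi\le n$ measures the error of the guess. Their benchmark is again $\nu$.

**Search with Predictions.** Bounds of the form $\log(1/\mu)$ come from weighted halving, as in binary search on graphs (Emamjomeh-Zadeh et al., 2016). Dinitz et al. (2024) study binary search with a predicted distribution. Our selection rule combines two notions from voting theory: undominated majority cycles (Schwartz, 1972) and maximal lotteries (Kreweras, 1965; Fishburn, 1984).

## 3 Problem Setup and Guess-Ordered Interventions

We are given the essential graph of a Markov equivalence class $\mathcal M$ on $n$ vertices, with $|\mathcal M|>1$. The true DAG $G^*\in\mathcal M$ is unknown. An intervention at $v$ reveals the directions of all edges at $v$. Equivalently, its *answer* is the parent set $\mathrm{Pa}_{G^*}(v)$. This is the model of ideal single-vertex interventions used in the works above.

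The *state* $\mathcal V\subseteq\mathcal M$ is the set of DAGs that agree with all answers so far. An edge is *open* if both of its directions occur in $\mathcal V$. A *block* is a connected component of the graph of open edges, and it is *live* if it has at least two vertices. Let $m\ge1$ be the number of live blocks of $\mathcal M$. Adjacency, cliques and induced paths always refer to the skeleton.

An orientation is *moral* if it is acyclic and every parent set is a clique. Blocks are chordal, and the members of $\mathcal V$ correspond exactly to choices of one moral orientation per block (Fact A.1). A moral orientation of a block has a unique source (Lemma B.1).

A vertex set *verifies* $G$ if its answers under $G$ leave the state $\{G\}$. The smallest size of such a set is $\nu(G)$.

### 3.1 Problem Statement and Design Criteria

A *policy* chooses interventions adaptively, possibly at random, until the state is a singleton. For a prior $\mu^*$ on $\mathcal M$, let $\mathrm{OPT}(\mu^*)$ be the least expected number of interventions of any policy when $G^*\sim\mu^*$. The interventions of any policy verify $G^*$, so

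$$\mathrm{OPT}(\mu^*)\ge \mathbb E\,\nu(G^*).\tag{1}$$

A prior is *modular* if

$$\mu^*(G)\propto\prod_v w_v(\mathrm{Pa}_G(v))\qquad(G\in\mathcal M)$$

for some nonnegative functions $w_v$. This is the standard form of a structure prior (Friedman and Koller, 2003). The uniform prior is modular. If the essential graph is an undirected tree, every prior is modular, because a DAG is then determined by its source.

Our policy receives *advice* $\mu$, which may be any distribution on $\mathcal M$. We ask for three properties.

- **C1 Correctness.** The output is $G^*$ whatever the advice.
- **C2 Near-optimality.** If the advice is the true modular prior, the expected cost is $O(\mathrm{OPT})$.
- **C3 Robustness.** Errors in the advice increase the cost additively, and the advice-free bound $O(\nu\log n)$ can be retained.

### 3.2 Guess-Ordered Interventions

In each round we take a live block and ask the advice, conditioned on past answers, for the probability of each edge direction in that block. These numbers select a vertex. The state is then updated from the answer alone. The chosen vertex becomes a singleton block, so at most $n$ rounds occur and C1 holds. It remains to design the selection rule.

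## 4 Ordering Interventions in a Chordal Block

### 4.1 A Measure of Progress Against the Optimal Policy

An edge $u\to v$ of $G$ is *covered* if $\mathrm{Pa}_G(v)=\mathrm{Pa}_G(u)\cup\{u\}$. Call $u$ a *tail* if some covered edge leaves it, and let $\tau(G)$ be the number of tails.

**Lemma 4.1 (Tails).** For every $G\in\mathcal M$, we have $\tau(G)\le2\nu(G)$. If $C$ is a live block of a state containing $G$, then some covered edge of $G$ inside $C$ leaves the source of $G[C]$.

For $v,r$ in a block $C$, say that $v$ *defers to* $r$ if $r\ne v$ and every induced path in $C$ from $r$ to $v$ ends with an edge pointing into $v$. Write $\mathrm{Def}(v,r)$ for this event. It depends only on the answer at $v$. On a tree, it says that the source lies in the branch of $v$ that contains $r$.

**Lemma 4.2 (Progress).** Let $G^*\sim\mu^*$ with $\mu^*$ modular, and put

$$B=\mathrm{OPT}(\mu^*)+\mathbb E\,\tau(G^*)-m .$$

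Each live block $C$ of each state $\mathcal V$ with $\mu^*(\mathcal V)>0$ has a *rival* vertex $r(\mathcal V,C)\in C$ such that the following holds. For every policy that intervenes only in live blocks, the expected number of rounds in which the chosen vertex does not defer to the rival of its block is at most $B$.

**Proof sketch.** The rival is an optimal next intervention. Move our intervention ahead of it. If our vertex does not defer, then the rival becomes redundant, or the block splits into several live blocks, or a tail becomes a singleton block. The first outcome saves the optimal policy one intervention. The other two occur at most $\tau-m$ times in total. See App. B.3.

We cannot compute the rival. We therefore need a choice that is unlikely to defer to *any* given vertex.

### 4.2 Guiding the Choice of a Clique

Let $\pi$ be any distribution on the moral orientations of a live block $C$. Its *majority digraph* has an arc $u\Rightarrow v$ whenever $\pi(u\to v)>1/2$. This digraph can have cycles. A *top cycle* is a strongly connected component, possibly a single vertex, that no arc enters. One always exists.

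**Lemma 4.3 (Majority cycles lie in cliques).**

**(a)** Every strongly connected component of the majority digraph is a clique.

**(b)** If $v$ lies in a top cycle and $P\ne\emptyset$, then the parent set of $v$ within $C$ equals $P$ with $\pi$-probability at most $1/2$.

**Proof sketch.** Any two majority arcs occur together in some moral orientation. A strong component that is not a clique contains two arcs that enter a separator from opposite sides and jointly force a directed cycle. See App. B.4.

### 4.3 Guiding the Choice of a Vertex

Let $K$ be a top cycle. For distinct $u,v\in K$, put $A(u,v)=\pi(u\to v)-\tfrac12$, and put $A(v,v)=0$. Since $K$ is a clique, $A$ is skew-symmetric. By the minimax theorem, there is a distribution $x$ on $K$, called a *maximal lottery*, with

$$\sum_{v\in K}x_v\,A(z,v)\le0\qquad\text{for all }z\in K.\tag{2}$$

Although (2) involves only $K$, it protects against rivals anywhere in the block.

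**Lemma 4.4 (One lottery against all rivals).** For every $r\in C$,

$$\sum_{v\in K}x_v\,\pi(\mathrm{Def}(v,r))\le\tfrac12 .$$

**Proof sketch.** A rival outside $K$ reaches $K$ through a subset $S$. A vertex of $S$ defers only if a particular edge from outside $K$ points into it, and this has probability at most $1/2$. A vertex of $K\setminus S$ defers only if all of $S$ points into it, and (2) controls this on average. See App. B.5.

## 5 The Expert-Guided Algorithm

### 5.1 Top-Cycle Search

> **Algorithm 1: Top-Cycle Search**
>
> **Input:** the essential graph and advice $\mu$. Set $\mathcal V\leftarrow\mathcal M$.
>
> While $\mathcal V$ has a live block:
> 1. Let $C$ be the first live block in a fixed order.
> 2. Let $\pi$ be the law of $G[C]$ for $G\sim\mu(\cdot\mid\mathcal V)$. If $\mu(\mathcal V)=0$, take $G$ uniform on $\mathcal V$.
> 3. From the edge probabilities of $\pi$, find a top cycle $K$ and a solution $x$ of (2).
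> 4. Draw $v\sim x$, intervene at $v$, and update $\mathcal V$.
>
> **Return** the only member of $\mathcal V$.

The state is stored as a partially directed graph. On a tree, $K$ is a single weighted centroid, so the algorithm reduces to the central-node rule of Greenewald et al. (2019). Below, $N$ denotes its number of interventions.

### 5.2 Theoretical Guarantees

**Arbitrary advice (C1, C3).** The first guarantee requires no probabilistic model of $G^*$.

**Theorem 5.1 (Cost on every DAG).** For every $\mu$ and every $G^*$, every run of Top-Cycle Search returns $G^*$ and satisfies

$$N\le\tau(G^*)+\log_2\frac1{\mu(G^*)}\le2\nu(G^*)+\log_2\frac1{\mu(G^*)} .$$

**Comparison with the Bayes optimum (C2, C3).** One intervention can reveal many bits, so the entropy of the prior can far exceed $\mathrm{OPT}$. Theorem 5.1 therefore does not give a constant factor. Our main theorem does.

**Theorem 5.2 (Constant-factor optimality).** Let $G^*\sim\mu^*$ with $\mu^*$ modular.

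**(a)** With advice $\mu=\mu^*$,

$$\mathbb E N\le2\,\mathrm{OPT}(\mu^*)+2\big(\mathbb E\,\tau(G^*)-m\big)\le6\,\mathrm{OPT}(\mu^*).$$

**(b)** With arbitrary advice $\mu$, and $D=\mathrm{KL}(\mu^*\Vert\mu)$ in nats,

$$\mathbb E N\le\Big(\sqrt{6\,\mathrm{OPT}(\mu^*)}+\sqrt{2D}\Big)^2\le12\,\mathrm{OPT}(\mu^*)+4D .$$

If all initial blocks are trees, the only tails are their sources. Then $\tau=m$, and (a) gives the factor 2.

**Corollary 5.3 (Both guarantees at once).** Let $\mu$ be modular, and use the advice $(1-\frac1n)\mu+\frac1n\mathrm{Unif}(\mathcal M)$. Then $N\le2\nu(G^*)+(4\nu(G^*)+1)\log_2n$ for every $G^*$. If $G^*\sim\mu$, then also $\mathbb EN\le(6+O(n^{-1/2}))\,\mathrm{OPT}(\mu)$.

**Two kinds of expert.** The next results cover an expert who guesses edge directions and an expert who ranks vertices.

**Corollary 5.4 (Noisy edge guesses).** Let $G^*$ be uniform on $\mathcal M$. An expert reports the direction of each open edge, correctly with probability $p\in[\frac12,1]$ and independently across edges. Let $\mathrm{OPT}_p$ be the least expected cost of a policy that knows $p$ and sees the report. With the posterior as advice,

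$$\mathbb EN\le6\,\mathrm{OPT}_p\le6\,\mathrm{OPT}_{p'}\qquad\text{for all }p'\in[\tfrac12,p].$$

**Corollary 5.5 (Ranked vertices).** Fix a starting state $\mathcal V_0$ and a ranking $\mathrm{rk}$ of the vertices by $1,\dots,n$. There is advice, depending only on these, with the following property. For every $G^*\in\mathcal V_0$,

$$N\le\sum_{t\in T}\big(1+2\log_2(1+\mathrm{rk}(t))\big),$$

where $T$ is the set of tails of those covered edges of $G^*$ that are open in $\mathcal V_0$.

A suitable ranking gives the $O(\nu\max\{1,\log\psi\})$ intervention bound of Choo et al. (2023); see App. B.8. Corollary 5.5 charges each tail for its own rank, so one badly ranked tail does not multiply the whole cost.

**Proposition 5.6 (Running time).** Top-Cycle Search runs in polynomial time for uniform advice on every graph, and for every modular advice on graphs of bounded clique size. For any modular advice with a polynomial-time sampler for $\mu(\cdot\mid\mathcal V)$, a sampled version achieves the factor $6+\varepsilon$ in Theorem 5.2(a) in time $\mathrm{poly}(n,1/\varepsilon)$.

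Proofs appear in App. B.6–B.9.

**Remark 5.7.** The coefficient of the logarithm in Theorem 5.1 is optimal. On a path with uniform advice, the bound is $1+\log_2 n$. Each intervention there has at most three answers, one of which ends the search, so $q$ interventions distinguish at most $2^{q+1}-1$ DAGs.

The exact worst-case ratio of Top-Cycle Search lies between 2 and 6. For the lower bound, take a point-mass prior on a clique of odd size $n$. The algorithm uses $n-1$ interventions, while intervening at every second vertex of the order uses $(n-1)/2$.

## 6 Discussion

Edge-wise beliefs, used only to order experiments, come within a constant factor of Bayes-optimal planning on every graph. The comparison with $\mathrm{OPT}$ assumes a modular true prior, although the advice is unrestricted. For general modular advice on graphs with large cliques, the intervention bounds hold, but we do not claim that the edge probabilities can be computed efficiently. Non-modular true priors, noisy outcomes and multi-vertex interventions remain open.

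# Appendix

## A Cited Results

**Fact A.1** (Andersson et al., 1997; Hauser and Bühlmann, 2012). In every state $\mathcal V$, each block induces a chordal subgraph of the skeleton, all of whose edges are open. The map $G\mapsto(G[C])_C$ is a bijection from $\mathcal V$ to the product, over blocks $C$, of the sets of moral orientations of $C$. The blocks can be computed from the answers in polynomial time.

**Fact A.2** (Chickering, 1995). Reversing one edge of $G\in\mathcal M$ gives a member of $\mathcal M$ if and only if that edge is covered.

**Fact A.3** (Rose et al., 1976). Every vertex of a connected chordal graph is the source of some moral orientation. One is obtained by lexicographic breadth-first search from that vertex.

**Fact A.4** (Choo et al., 2023). For all $G,G'\in\mathcal M$, we have $\nu(G)\le2\nu(G')$.

**Fact A.5.** The moral orientations of a chordal graph can be counted and sampled uniformly in polynomial time (Wienöbst et al., 2021). Those that agree with a bounded number of prescribed edge directions can also be counted in polynomial time (Sharma, 2023).

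Theorems 5.1 and 5.2 use only Facts A.1–A.3.

## B Lemmas, Theorems, and Proofs

### B.1 Induced Paths

**Lemma B.1.** In a moral orientation of a connected graph:

**(i)** if $y_0,\dots,y_k$ is an induced path and $y_0\to y_1$, then $y_i\to y_{i+1}$ for all $i$;

**(ii)** there is exactly one source.

*Proof.* If $y_{i-1}\to y_i\leftarrow y_{i+1}$, then $y_i$ has two nonadjacent parents. This gives (i) by induction.

A source $s$ exists by acyclicity. A shortest path from $s$ to any other vertex is induced, so by (i) it is directed away from $s$. Hence no other vertex is a source. ∎

### B.2 Proof of Lemma 4.1

At most one covered edge enters any vertex. Indeed, if $u\to v$ and $u'\to v$ are distinct covered edges, then $u'\in\mathrm{Pa}(u)$ and $u\in\mathrm{Pa}(u')$, which is impossible.

Let $I$ verify $G$. Reversing a covered edge gives another member of $\mathcal M$ and changes the parent sets of its two endpoints only. So $I$ contains an endpoint of every covered edge. Each tail therefore lies in $I$ or sends a covered edge into $I$. There are at most $|I|$ tails of each kind, which gives $\tau(G)\le2\nu(G)$.

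For the second claim, let $s,w$ be the first two vertices of a topological order of $G[C]$. By Lemma B.1(ii), $w$ is not a source, so its only parent in $C$ is $s$. Swapping $s$ and $w$ in the order reverses only the edge $s\to w$. Afterwards $s$ has one parent in $C$ and $w$ has none, so the orientation is still moral. By Fact A.1 the resulting DAG is in $\mathcal M$, and by Fact A.2 the edge $s\to w$ is covered. ∎

### B.3 Proof of Lemma 4.2

For a state with $\mu^*(\mathcal V)>0$, let $\mathrm{opt}(\mathcal V)$ be the least expected number of further interventions under $\mu^*(\cdot\mid\mathcal V)$. Given the history of any policy and its next chosen vertex, $G^*$ has law $\mu^*(\cdot\mid\mathcal V)$.

**Step 1: Every live block contains an optimal next intervention.**

For $G\in\mathcal V$, the parents of a vertex outside its own block are fixed. By modularity and Fact A.1, the orientations of different blocks are therefore independent under $\mu^*(\cdot\mid\mathcal V)$. Write $\lambda_C$ for the law on block $C$.

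An intervention at $r\in C$ leaves the other blocks and their laws unchanged. It splits $C$ into smaller blocks $C'$. These blocks and their laws depend only on $C$, $\lambda_C$, $r$ and the answer. So we may define $f=0$ on singleton blocks and, recursively on live blocks,

$$f(C,\lambda_C)=1+\min_{r\in C}\ \mathbb E\sum_{C'}f(C',\lambda_{C'}).$$

We show that $\mathrm{opt}(\mathcal V)=\sum_Cf(C,\lambda_C)$, by induction on the number of open edges. Both sides vanish if there are none. Intervening in a singleton block changes nothing, so consider a vertex $r$ in a live block $C$. By the induction hypothesis, starting at $r$ and continuing optimally costs

$$1+\mathbb E\sum_{C'}f(C',\lambda_{C'})+\sum_{C''\ne C}f(C'',\lambda_{C''}).$$

The minimum over $r\in C$ is the sum of $f$ over all blocks of $\mathcal V$, whichever live block $C$ we took. This completes the induction. It also shows that every live block contains an optimal first intervention. Let $r(\mathcal V,C)$ be one.

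**Step 2: Moving our intervention to the front.**

Consider a round in which the policy chooses $v\in C$. Let $r=r(\mathcal V,C)$, and let $\mathcal V'$ be the next state. Let $Z$ be the indicator that $r$ is a singleton block of $\mathcal V'$.

From $\mathcal V'$, one can simulate the optimal policy for $\mathcal V$ that starts at $r$, ignoring the answer at $v$. If $Z=1$, the answer at $r$ is already known and that intervention can be skipped. Averaging over the answer at $v$ gives

$$\mathbb E\big[\mathrm{opt}(\mathcal V)-\mathrm{opt}(\mathcal V')\ \big|\ \text{history},v\big]\ \ge\ \mathbb E[Z\mid\text{history},v].\tag{3}$$

**Step 3: A potential for splits.**

Let $t(C)$ be the number of tails of $G^*$ in $C$, and define

$$g(\mathcal V)=\sum_{C\text{ live}}\big(t(C)-1\big).$$

Every term is nonnegative by Lemma 4.1. Covered edges are open in $\mathcal M$, so $g(\mathcal M)=\tau(G^*)-m$.

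Suppose the round splits $C$ into $j$ live blocks and some singletons, $\ell$ of which are tails. Then

$$g(\mathcal V)-g(\mathcal V')=\ell+j-1.$$

Let $s$ be the source of $G^*[C]$, which is a tail by Lemma 4.1. Either $s$ becomes a singleton or it lies in a live block. Hence $\ell+j\ge1$, and $g$ does not increase.

If $r$ lies in a live block of $\mathcal V'$ that does not contain $s$, then $\ell+j\ge2$, and $g$ drops by at least 1.

**Step 4: The remaining case forces deferral.**

Suppose $r$ and $s$ lie in the same live block $C'$ of $\mathcal V'$. Then $r\ne v$, because $v$ is now a singleton block. By Facts A.3 and A.1, there is $G'\in\mathcal V'$ that differs from $G^*$ only on edges inside $C'$ and has $r$ as the source of $G'[C']$.

Let $s'$ be the source of $G'[C]$. If $s'\notin C'$, it has the same parents in $G'$ as in $G^*$. It is then a source of $G^*[C]$ other than $s$, contradicting Lemma B.1(ii). So $s'\in C'$. It is then the source of $G'[C']$, which means $s'=r$.

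By Lemma B.1(i), every induced path in $C$ from $r$ to $v$ is directed towards $v$ in $G'$. Since $G'$ and $G^*$ give the same answer at $v$, the event $\mathrm{Def}(v,r)$ holds for $G^*$.

**Step 5: Conclusion.**

Steps 3 and 4 show that, in every round,

$$\mathbb 1[\text{not }\mathrm{Def}(v,r)]\ \le\ Z+g(\mathcal V)-g(\mathcal V').$$

Take expectations, apply (3), and sum over the at most $n$ rounds. Both $\mathrm{opt}$ and $g$ vanish in the final state. The expected number of non-deferring rounds is therefore at most $\mathrm{opt}(\mathcal M)+\mathbb E\,g(\mathcal M)=B$. ∎

### B.4 Proof of Lemma 4.3

**Part (a).** Suppose a strong component $H$ is not a clique. Among the nonempty connected sets $Y\subset H$ for which

$$X=\{y\in H\setminus Y:\ y\text{ has no neighbor in }Y\}$$

is nonempty, choose one that is maximal under inclusion. Such sets exist, since we may take one endpoint of a nonadjacent pair. Put $S=H\setminus(X\cup Y)$.

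Every vertex of $X$ is adjacent to every vertex of $S$. Otherwise some $c\in S$ has a non-neighbor in $X$, and $Y\cup\{c\}$ contradicts maximality.

Since $H$ is strongly connected, some majority arc inside $H$ leaves $X$ and some majority arc inside $H$ leaves $Y$. No edge joins $X$ and $Y$, so these arcs have the form

$$u\Rightarrow a,\qquad b\Rightarrow c,\qquad\text{with }u\in X,\ b\in Y,\ a,c\in S.$$

Each has probability greater than $1/2$. Hence some moral orientation contains both $u\to a$ and $b\to c$.

Take a shortest path from $a$ to $b$ within the connected set $Y\cup\{a\}$, and prepend $u$. The result is induced, because $u$ has no neighbor in $Y$. By Lemma B.1(i), it is directed from $u$ to $b$.

The path $b,c,u$ is also induced and starts with $b\to c$, so it is directed from $b$ to $u$. The two directed paths contradict acyclicity.

**Part (b).** Let $v$ lie in the top cycle $K$. Suppose its parent set within $C$ equals $P\ne\emptyset$ with probability greater than $1/2$. Then $u\Rightarrow v$ for every $u\in P$. No arc enters $K$, so $P\subseteq K$.

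Take $u\in P$ and $w\in K\setminus P$. On the event in question, either $w=v$ or $u\to v\to w$. Since $K$ is a clique and the orientation is acyclic, $u\to w$ in both cases. Thus $u\Rightarrow w$ for all such pairs.

No majority arc therefore leads from $K\setminus P$, which contains $v$, to $P$. This contradicts the strong connectivity of $K$. ∎

### B.5 Proof of Lemma 4.4

**Case 1: $r\in K$.** For $v\in K\setminus\{r\}$, the edge $rv$ is an induced path, so

$$\pi(\mathrm{Def}(v,r))\le\pi(r\to v)=\tfrac12+A(r,v).$$

For $v=r$, the probability is $0\le\frac12+A(r,r)$. Average over $x$ and apply (2) with $z=r$.

**Case 2: $r\notin K$.** Let $Y$ be the connected component of $C\setminus K$ that contains $r$. Let $S$ be the set of vertices of $K$ with a neighbor in $Y$. It is nonempty because $C$ is connected.

For $z\in S$, let $Q_z$ be a shortest path from $r$ to $z$ within $Y\cup\{z\}$. It is induced, and its last edge is $wz$ for some $w\in Y$. No majority arc enters $K$, so

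$$\pi(\mathrm{Def}(z,r))\le\pi(w\to z)\le\tfrac12\qquad(z\in S).\tag{4}$$

Now let $v\in K\setminus S$ and $z\in S$. The vertex $v$ is adjacent to $z$ and has no neighbor in $Y$. Hence $Q_z$ followed by $v$ is an induced path, and

$$\pi(\mathrm{Def}(v,r))\le\pi(z\to v)=\tfrac12+A(z,v).\tag{5}$$

We claim that some $z\in S$ satisfies $\sum_{v\in K\setminus S}x_vA(z,v)\le0$. If $x$ gives $S$ zero mass, every $z\in S$ does, by (2). Otherwise, skew-symmetry gives $\sum_{z,v\in S}x_zx_vA(z,v)=0$, so

$$\sum_{z\in S}x_z\sum_{v\in K\setminus S}x_vA(z,v)=\sum_{z\in S}x_z\sum_{v\in K}x_vA(z,v)\le0 .$$

The claim follows by averaging.

Use (4) on $S$, and use (5) with this $z$ on $K\setminus S$. The sum in the lemma is then at most $\frac12x(S)+\frac12x(K\setminus S)=\frac12$. ∎

### B.6 Proof of Theorem 5.1

The state always contains $G^*$, and no vertex is chosen twice. So the algorithm terminates and returns $G^*$. For the cost bound, assume $\mu(G^*)>0$.

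If the chosen vertex is the source of $G^*[C]$, it is a tail by Lemma 4.1. There are at most $\tau(G^*)$ such rounds.

In every other round, the observed parent set within $C$ is nonempty. By Lemma 4.3(b), $\mu(\mathcal V)$ then falls by a factor of at least 2. This mass starts at 1, never increases, and is always at least $\mu(G^*)$. So there are at most $\log_2(1/\mu(G^*))$ such rounds. Finally, $\tau\le2\nu$ by Lemma 4.1. ∎

The same proof applies from any starting state $\mathcal V_0$. In that case only tails of covered edges that are open in $\mathcal V_0$ need to be counted.

### B.7 Proof of Theorem 5.2

We may assume $D<\infty$, so every state reached has positive mass under $\mu$. In round $i$, let $\mathcal V_i$ be the state, $v_i$ the chosen vertex, and $r_i$ the rival of the chosen block. The rival is determined before $v_i$ is drawn.

Let $d_i$ be the KL divergence from the law of the answer at $v_i$ under $\mu^*(\cdot\mid\mathcal V_i)$ to its law under $\mu(\cdot\mid\mathcal V_i)$. Given the history and $v_i$, this is the expected increase in round $i$ of

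$$\ln\frac{\mu^*(\mathcal V)}{\mu(\mathcal V)} .$$

That quantity starts at 0 and ends at $\ln(\mu^*(G^*)/\mu(G^*))$. Therefore

$$\mathbb E\sum_{i\le N}d_i=D.\tag{6}$$

The event $\mathrm{Def}(v_i,r_i)$ depends only on the answer at $v_i$. By Pinsker's inequality, its probability under $\mu^*(\cdot\mid\mathcal V_i)$ exceeds its probability under $\mu(\cdot\mid\mathcal V_i)$ by at most $\sqrt{d_i/2}$. Averaging over $v_i$ and applying Lemma 4.4,

$$\mathbb P\big(\text{not }\mathrm{Def}(v_i,r_i)\ \big|\ \text{history}\big)\ \ge\ \tfrac12-\mathbb E\big[\sqrt{d_i/2}\ \big|\ \text{history}\big].$$

Sum over rounds. Lemma 4.2, the Cauchy–Schwarz inequality and (6) give

$$B\ \ge\ \tfrac12\,\mathbb EN-\sqrt{\tfrac12\,D\ \mathbb EN}.$$

Solving this quadratic inequality in $\sqrt{\mathbb EN}$,

$$\sqrt{\mathbb EN}\ \le\ \tfrac12\Big(\sqrt{2D}+\sqrt{2D+8B}\Big)\ \le\ \sqrt{2B}+\sqrt{2D}.$$

By Lemma 4.1 and (1), $\mathbb E\,\tau(G^*)\le2\,\mathrm{OPT}(\mu^*)$, so $B\le3\,\mathrm{OPT}(\mu^*)$. This proves (b). Taking $D=0$ gives $\mathbb EN\le2B$, which proves (a). ∎

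### B.8 Proofs of Corollaries 5.3–5.5

We encode DAGs by the recursion over sources used by He et al. (2015). Given $G\in\mathcal V_0$, repeatedly intervene at the source of $G$ in the first live block. Let $\sigma(G)$ be the resulting sequence of vertices.

The answer at the source of a block is determined by the current state, since that vertex has no parent within the block. So each prefix of $\sigma(G)$ determines the state it leads to. The sequences of different DAGs are therefore distinct, and none is a prefix of another. By Lemma 4.1, $\sigma(G)$ consists of distinct tails of covered edges that are open in $\mathcal V_0$. For any nonnegative vertex weights $a$ of total at most 1, Kraft's inequality gives

$$\sum_{G\in\mathcal V_0}\ \prod_{s\in\sigma(G)}a(s)\le1.\tag{7}$$

**Corollary 5.3.** Take $\mathcal V_0=\mathcal M$ and $a\equiv1/n$ in (7). By Lemma 4.1 and Fact A.4, every sequence has length at most $4\nu(G^*)$. Hence $|\mathcal M|\le n^{4\nu(G^*)}$. The mixed advice gives $G^*$ mass at least $1/(n|\mathcal M|)$, so Theorem 5.1 gives the first claim.

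The divergence from $\mu$ to the mixed advice is at most $\ln\frac n{n-1}\le\frac1{n-1}$. Since $\mathrm{OPT}(\mu)\ge1$, Theorem 5.2(b) gives the second claim. ∎

**Corollary 5.4.** Given the report, the posterior is proportional to a product over open edges. An edge contributes $p$ if it agrees with the report and $1-p$ otherwise. Assigning each factor to the head of its edge shows that the posterior is modular. Apply Theorem 5.2(a) to each report and average. This gives $\mathbb EN\le6\,\mathrm{OPT}_p$.

For $p'<p$, flip each reported direction independently with probability $(p-p')/(2p-1)$. The result is a report of accuracy $p'$. So any policy for accuracy $p'$ can be simulated at accuracy $p$, and $\mathrm{OPT}_p\le\mathrm{OPT}_{p'}$. ∎

**Corollary 5.5.** Put $a(v)=1/\big(\mathrm{rk}(v)(\mathrm{rk}(v)+1)\big)$. These weights sum to less than 1. Let $\mu(G)\propto\prod_{s\in\sigma(G)}a(s)$. By (7), $\mu(G^*)\ge\prod_{t\in T}a(t)$. Now apply Theorem 5.1 from $\mathcal V_0$, as noted at the end of App. B.6. ∎

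To recover the bound of Choo et al. (2023), first intervene on a minimum verifying set $W$ of their guessed DAG. By Fact A.4, this costs at most $2\nu(G^*)$. Let $\mathcal V_0$ be the resulting state.

Consider the smallest ball around $W$ in the skeleton that contains all covered edges of $G^*$. Their parameter $\psi$ is an upper bound on the number of vertices incident to an open edge inside this ball. Rank the vertices by the least radius at which they are incident to an open edge inside the ball. Every vertex of $T$ then has rank at most $\psi$, and $|T|\le2\nu(G^*)$. The total cost is $O(\nu(G^*)\max\{1,\log\psi\})$.

### B.9 Proof of Proposition 5.6

There are at most $n$ rounds. Apart from obtaining the edge probabilities, a round computes strong components, solves the linear system (2), and updates the blocks. Each takes polynomial time.

**Uniform advice.** By Fact A.1, $\pi$ is uniform on the moral orientations of $C$. Each edge probability is a ratio of two counts supplied by Fact A.5.

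**Clique size at most $\omega$.** Treat the parent set of each vertex within $C$ as a variable. It ranges over cliques in that vertex's neighborhood, of which there are at most $n2^\omega$.

In a chordal graph, a directed cycle can be shortened along chords to a directed triangle. So an assignment describes a moral orientation exactly when each edge gets one direction and no triangle is cyclic. These constraints and the modular weights all live on cliques of $C$. The junction-tree algorithm computes the edge probabilities with $(n2^\omega)^{O(\omega)}$ arithmetic operations and weight evaluations.

**Sampled version.** Fix $\eta\in(0,\frac14)$. In each round, draw $\lceil\eta^{-2}\ln(n^2/\eta)\rceil$ fresh samples from $\pi$, and run step 3 of Algorithm 1 with their empirical law $\hat\pi$. This is a distribution on moral orientations, so Lemmas 4.3 and 4.4 apply to it.

By Hoeffding's inequality and a union bound, with probability at least $1-\eta$,

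$$\pi(\mathrm{Def}(v,r))\le\hat\pi(\mathrm{Def}(v,r))+\eta\qquad\text{for all }v,r\in C.$$

When $\mu=\mu^*$, each round is therefore non-deferring with conditional probability at least $\frac12-2\eta$. Lemma 4.2 gives

$$\mathbb EN\le\frac{6\,\mathrm{OPT}(\mu^*)}{1-4\eta}.$$

Taking $\eta=\varepsilon/(24+4\varepsilon)$ yields the factor $6+\varepsilon$. ∎
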